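\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{fact}[theo]{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\hu}{\hat{u}}
\newcommand{\hE}{\widehat{E}}
\newcommand{\eb}{\bar{e}}
\newcommand{\Qo}{Q_{\mathrm{out}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}

\title{Beyond the Rank-1 Spike: Exact Asymptotics of the First Gradient,\\
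and How One Low-rank Step Learns Multi-index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first gradient of a two-layer network is close to a rank-1 matrix. When the sample size $n$, the dimension $d$ and the width $N$ are proportional, one gradient step therefore learns at most one direction of the target, and none if the target has no linear component. We show that the gradient itself contains much more. For sigmoidal activations and multi-index teachers, we determine the spectrum of the remainder that the rank-1 approximation discards. It undergoes a second phase transition, beyond which its leading singular vectors align with the teacher subspace. This can happen under the squared loss for any information exponent. We give the threshold, the outliers and the overlaps in exact form, for the gradient and for the weights after one maximal-update step. We then determine which updates can use these hidden spikes. Updates that keep the bulk of the spectrum, including plain and fully orthogonalized gradient steps, cannot do so at any learning rate. One low-rank orthogonalized step can. We compute the exact limiting risk of ridge regression on the resulting features. Under a positivity condition on the squared labels it is $O(d/n+d/N)$, for any fixed number of indices and any information exponent.
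\end{abstract}

\section{Introduction}

Our object of study is the two-layer neural network
\begin{equation}\label{eq:nn}
f(x)=\frac{1}{\sqrt N}\,a^\top\sigma(W^\top x),\qquad W\in\R^{d\times N},\quad a\in\R^N,
\end{equation}
trained on $n$ Gaussian inputs, in the limit where $n,d,N$ diverge at the same rate. Ba, Erdogdu, Suzuki, Wang, Wu and Yang \cite{BES22} showed that at random initialization the gradient with respect to $W$ is a rank-1 matrix, up to a relative error $\tilde O(d^{-1/2})$. This rank-1 ``spike'' points toward the linear component of the target. For certain single-index targets, one large step along it lets ridge regression on the learned features beat the lower bound for random features and rotationally invariant kernels.

The same approximation explains the limits of one step. With $n\asymp d$ samples the neurons learn a single direction. If the first nonconstant Hermite component of the target has degree $k_*$, the \emph{information exponent} \cite{BGJ21}, they need about $d^{k_*}$ samples to learn any direction \cite{DKL23}. Later work gets around these limits by evaluating more gradients, typically on reused data.

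However, the discarded remainder has about $Nd$ entries, and the spike has only $N+d$ degrees of freedom. The small norm of the remainder is decisive only if the update is proportional to the gradient. Several current optimizers first truncate or flatten the singular values \cite{ZZC24,JJB24,AXA25}. We therefore ask:
\begin{center}
\emph{What does the first gradient know about the target beyond its rank-1 spike,\\ and which updates turn that knowledge into features?}
\end{center}

\subsection{Contributions}

We answer both questions for teachers that depend on a fixed number $r$ of directions.

\begin{itemize}[leftmargin=*]
\item In Section~\ref{sec:spec} we compute the limiting spectrum of the first gradient, and how the teacher subspace is distributed over its singular vectors (Theorem~\ref{thm:measure}). Up to $r$ further outliers separate from the bulk, each aligned with the teacher. An explicit $r\times r$ matrix function gives their number, locations and overlaps (Theorem~\ref{thm:bbp}). The same formulas describe the weights after a step with learning rate $\Theta(\sqrt N)$. The transition in \cite[Theorem 3]{BES22} concerns learning rate $\Theta(1)$, where these outliers are invisible.
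\end{itemize}

The new outliers come from sampling noise. Different neurons weight the samples differently, so the covariance of their gradients is essentially proportional to $\frac1n\sum_i y_i^2x_ix_i^\top$. The labels appear \emph{squared}, although the gradient is linear in them. In Section~\ref{sec:risk} we compare two kinds of update.

\begin{itemize}[leftmargin=*]
\item \underline{\textbf{Keeping the bulk}}. A fully orthogonalized step learns no Hermite component of degree three or more, at any learning rate and with any readout (Theorem~\ref{thm:neg}). It thus loses even the separation proved in \cite{BES22}. The same holds for a plain step when the target has no linear component.
\item \underline{\textbf{Discarding the bulk}}. After one orthogonalized step of rank at most $r+1$, we obtain the exact limiting risk of ridge regression (Theorem~\ref{thm:risk}). Under a positivity condition it is $O(d/n+d/N)$ (Corollary~\ref{cor:rate}). For example, a product of $r$ clipped coordinates has information exponent $r$. It is learned to any fixed accuracy from $O(d)$ samples and \emph{one} gradient of the squared loss.
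\end{itemize}

\subsection{Related Works}

\paragraph{Feature Learning in One Step.}
Following \cite{BES22,DLS22}, the risk after one plain step was characterized for intermediate learning rates in \cite{MLHD24}, and at the maximal-update scale in \cite{CPD24,DPC24}. These works represent the trained weights as one spike plus an isotropic bulk. The observation closest to ours is due to Dandi et al.\ \cite{DPC24}. They computed the covariance of the bulk, noted that it is anisotropic when $n\asymp d$, and then assumed a batch of size $d^{1+\epsilon}$, which removes the effect. The matrix $\E[f^*(x)^2xx^\top]$ also appears in a second moment computation in \cite{LLTL26}. To our knowledge, the outliers caused by this anisotropy and their use for learning have not been described before. A second gradient step at linear width is analyzed in \cite{MH26}, and additional gradient spikes caused by anisotropic inputs in \cite{SMM25}.

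\paragraph{Circumventing the Information Exponent.}
Correlational statistical query (CSQ) bounds suggest that squared-loss gradients need $n\gtrsim d^{k_*/2}$ samples \cite{DLS22,ABM23}. Using a sample in two or more successive gradients transforms the labels and avoids this barrier \cite{DTA24,LOSW24,ADK24}. The squared label arises in this way in \cite{TME25}. Multi-step full-batch training is related to spectral methods in \cite{ZWFL25,MW26}. In our setting each sample enters one gradient, taken at initialization, and the sample size carries no logarithmic factor. There is no conflict with CSQ bounds, which assume adversarial errors; see \cite{BS26} for a discussion of that assumption.

\paragraph{Spectral Estimators and Spiked Matrices.}
The phase transition of label-weighted covariance matrices is due to \cite{LL20,MM19}, with multi-index versions in \cite{KZM25,DDM25}. Our formula reduces to this known transition when $N/d\to\infty$ and a first-moment correction vanishes. Two effects are specific to the gradient. The rank-1 spike deletes a direction that depends on the same data, and the finite width adds a second layer of sampling noise. For the latter we use the results of Wang, Wu and Fan \cite{WWF24}.

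\paragraph{Low-rank and Orthogonalized Updates.}
The updates we study are idealized first steps of Muon \cite{JJB24} and of its low-rank relative Dion \cite{AXA25}. Leading singular vectors of the gradient are also used in GaLore \cite{ZZC24} and, for fine-tuning a pretrained model, in LoRA-One \cite{ZLC25}.

\section{Problem Setup and Basic Assumptions}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\one$ for the all-ones vector, and $\C^+$ for the open upper half-plane. Limits of random quantities are in probability, and ``w.h.p.'' means with probability tending to one. In Gaussian $L^2$ space, $\mathsf P_q$ and $\mathsf P_{>q}$ project onto the Hermite components of degree $q$ and of degree larger than $q$. If $A=\sum_l s_lu_lv_l^\top$ is a singular value decomposition and $F$ is odd, we set $F(A)=\sum_lF(s_l)u_lv_l^\top$.

\subsection{Training Procedure}

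\paragraph{One Gradient for the 1st Layer.}
Given i.i.d.\ samples $(x_i,y_i)_{i\le n}$ and a loss $\ell$, let
\[
G=-\nabla_W\,\frac1n\sum_{i=1}^n\ell(f(x_i),y_i)\Big|_{W=W_0},\qquad H=\sqrt{\frac{nN}{\nu}}\;G .
\]
Here $\mu_1=\E\sigma'(\xi)$ and $\nu=\Var\sigma'(\xi)$ for $\xi\sim\cN(0,1)$. The normalization makes the bulk of $H$ of order one. The plain step of \cite{BES22} is $W_1=W_0+\eta\sqrt N G$. We also consider steps that modify the singular values of $G$.

\paragraph{Ridge Regression for the 2nd Layer.}
As in \cite{BES22}, we fit the readout on $n$ fresh samples $(\tilde x_i,\tilde y_i)$. As in \cite{DLS22}, we first add independent biases $b\sim\cN(0,I_N)$. With $\phi(x)=N^{-1/2}\sigma(W_1^\top x+b)$, let
\begin{equation}\label{eq:ridge}
\hat a=\operatorname*{argmin}_{a}\Big\{\frac1n\sum_{i=1}^n(\tilde y_i-a^\top\phi(\tilde x_i))^2+\lambda\|a\|^2\Big\},\qquad
\cR(\lambda)=\|\hat a^\top\phi-f^*\|_{L^2}^2,
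\end{equation}
where $f^*(x)=\E[y\mid x]$.

\subsection{Main Assumptions}

\begin{assumption}\label{ass}~
\begin{enumerate}[leftmargin=*]
\item \textbf{Proportional Limit.} $n/d\to\psi_1$ and $N/d\to\psi_2$, with $0<\psi_1,\psi_2<\infty$.
\item \textbf{Multi-index Teacher.} $x\sim\cN(0,I_d)$ and $z=U^\top x$, where $U\in\R^{d\times r}$ is deterministic with orthonormal columns. The pair $(z,y)$ has a fixed law with $\E y^2<\infty$, and is independent of $(I-UU^\top)x$. We write $f^*(x)=\sigma^*(z)$.
\item \textbf{Loss.} $\partial_f\ell(f,y)$ is Lipschitz in $f$, uniformly in $y$. The variable $t=-\partial_f\ell(0,y)$ is bounded and not a.s.\ zero. We put $\tau=t^2$ and $\bar\tau=\operatorname{ess\,sup}\tau$, and assume $\E[(\bar\tau-\tau)^{-2}]=\infty$.
\item \textbf{Sigmoidal Activation.} $\sigma$ is odd, bounded, nondecreasing and nonconstant, with three bounded continuous derivatives.
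\item \textbf{Initialization.} The entries of $W_0$ are i.i.d.\ $\cN(0,1/d)$, and those of $\sqrt N a$ are independent random signs.
\end{enumerate}
\end{assumption}

\begin{remark}
The main example is the squared loss with bounded labels, for which $t=y$. The Huber loss covers unbounded labels. The last condition in item 3 is a standard edge condition \cite{LL20}. It holds whenever $\tau$ has an atom at $\bar\tau$. Item 4 covers $\tanh$ and $\mathrm{erf}$, and implies $\mu_1,\nu>0$. We use random signs because a Gaussian second layer makes the largest column norm of the remainder diverge.
\end{remark}

Two moments of the teacher will recur:
\[
m=\E[tz]\in\R^r,\qquad M=\E[\tau(zz^\top-I)]\in\R^{r\times r}.
\]
For the squared loss, $m$ is the linear component of $f^*$. It vanishes whenever $k_*\ge2$, while $M$ need not.

\section{What Lies Behind the Rank-1 Spike?}\label{sec:spec}

To treat the gradient and the trained weights together, define
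\[
H_\kappa=H+\sqrt{\kappa d/N}\;W_0,\qquad\kappa\ge0 .
\]
The gradient is the case $\kappa=0$. After a plain step with $\eta=\bar\eta\sqrt N$, the matrix $W_1$ is a multiple of $H_\kappa$ with $\kappa=n/(d\nu\bar\eta^2)$. We allow $\kappa$ to vary with $d$ in this way, and use the same letter for its limit.

Let $s_1\ge\dots\ge s_d\ge0$ be the singular values of $H_\kappa$, padded with zeros if $N<d$. Let $u_1,\dots,u_d$ be an orthonormal basis of left singular vectors, and let $v_l$ be the right singular vectors.

\subsection{The Bulk and the Teacher Subspace}

For $\theta>\bar\tau$, define
\begin{gather}
h(\theta)=\E\frac{\tau}{\theta-\tau},\qquad
\beta(\theta)=\E\frac{tz}{\theta-\tau},\qquad
\varphi(\theta)=\psi_1\Big(h(\theta)+\frac\kappa\theta\Big),\notag\\
\zeta(\theta)=\frac{\theta}{\psi_1}\big(1+\varphi(\theta)\big)\Big(1+\frac{\varphi(\theta)}{\psi_2}\Big),\qquad
\Gamma(\theta)=\psi_1\Big(\E\frac{\tau(zz^\top-I)}{\theta-\tau}-\frac{\theta\,\beta(\theta)\beta(\theta)^\top}{h(\theta)}\Big).\label{eq:defs}
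\end{gather}
We show in Appendix~\ref{app:measure} that $\zeta$ is strictly convex, with a minimizer $\theta_+>\bar\tau$. Put $\zeta_+=\zeta(\theta_+)$. We describe the spectrum through two measures, the second of which is $r\times r$ matrix-valued:
\[
\mu_d=\frac1d\sum_{l\ge2}\delta_{s_l^2},\qquad
\Theta_d=\sum_{l\ge2}U^\top u_lu_l^\top U\;\delta_{s_l^2}.
\]

\begin{theo}\label{thm:measure}
Under Assumption~\ref{ass}, the leading singular pair satisfies
\[
\frac{s_1^2}{n}\to\frac{\mu_1^2}{\nu}\Big(\|m\|^2+\frac{\E\tau}{\psi_1}\Big),\qquad
U^\top u_1u_1^\top U\to Q_0:=\frac{mm^\top}{\|m\|^2+\E\tau/\psi_1}.
\]
The measures $\mu_d$ and $\Theta_d$ converge weakly to deterministic, compactly supported limits $\mu$ and $\Theta$. These are determined by the following identities, valid for all large $\theta$:
\begin{equation}\label{eq:stieltjes}
\int\frac{\mu(ds)}{\zeta(\theta)-s}=\frac{1+\varphi(\theta)}{\zeta(\theta)},\qquad
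\int\frac{\Theta(ds)}{\zeta(\theta)-s}=\frac{1+\varphi(\theta)}{\zeta(\theta)}\,\big(I-\Gamma(\theta)\big)^{-1}.
\end{equation}
The right endpoint of $\supp\mu$ is $\zeta_+$.
\end{theo}

The pair $(s_1,u_1)$ is the spike of \cite{BES22}. A subspace unrelated to the labels would have spectral measure $\mu\cdot I$. The matrix $\Gamma$ therefore records everything that distinguishes the teacher subspace in the remaining spectrum.

\subsection{A Second Phase Transition}

\begin{theo}\label{thm:bbp}
Under Assumption~\ref{ass}, let $k\le r$ be the number of eigenvalues of $\Gamma(\theta_+)$ that exceed $1$. Then $\det(I-\Gamma(\theta))$ has exactly $k$ roots $\theta_1\ge\dots\ge\theta_k$ in $(\theta_+,\infty)$, where a root is listed $\dim\ker(I-\Gamma(\theta))$ times. Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For $1\le l\le k$, we have $s_{1+l}^2\to\zeta(\theta_l)>\zeta_+$.
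\item If $\theta$ is one of these roots, and $V$ is an orthonormal basis of $\ker(I-\Gamma(\theta))$, then
\begin{equation}\label{eq:overlap}
\sum_{l:\,\theta_l=\theta}U^\top u_{1+l}u_{1+l}^\top U\;\to\;
\frac{\zeta'(\theta)(1+\varphi(\theta))}{\zeta(\theta)}\;V\big(-V^\top\Gamma'(\theta)V\big)^{-1}V^\top ,
\end{equation}
and $-V^\top\Gamma'(\theta)V$ is positive definite.
\item For each fixed $l>k$, we have $s_{1+l}^2\to\zeta_+$ and $U^\top u_{1+l}\to0$.
\end{enumerate}
\end{theo}

We call $u_2,\dots,u_{k+1}$ the \emph{hidden spikes}. Let $\Qo$ be the sum of \eqref{eq:overlap} over the distinct roots, and let
\begin{equation}\label{eq:Q}
Q=Q_0+\Qo
\end{equation}
be the total limiting overlap of $u_1,\dots,u_{k+1}$ with the teacher.

\paragraph{An Example in Closed Form.}
Take the squared loss, $\kappa=0$, $r\ge2$, and the thresholded parity
\[
y=\prod_{l=1}^r\operatorname{sign}(z_l)\,\one\{|z_l|>c\},\qquad c>0 .
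\]
It is odd in each coordinate and has information exponent $r$. Put $p=\P(y\ne0)$ and $\Delta=\E[z_1^2\mid |z_1|>c]-1>0$. Then $\beta=0$, $\varphi(\theta)=p\psi_1/(\theta-1)$ and $\Gamma=\Delta\varphi I$. The only candidate root is $1+p\psi_1\Delta$, and it exceeds $\theta_+$ exactly when $\zeta'$ is positive there. So all $r$ directions emerge if
\begin{equation}\label{eq:threshold}
\frac1{1+\Delta}+\frac1{1+p\psi_1\Delta}+\frac1{1+\psi_2\Delta}<1,
\end{equation}
and none emerges otherwise. Under \eqref{eq:threshold}, formula \eqref{eq:overlap} gives $Q=\varrho I$ with
\begin{equation}\label{eq:q}
\varrho=1-\frac{1+\Delta}{\Delta}\Big(\frac1{1+p\psi_1\Delta}+\frac1{1+\psi_2\Delta}\Big).
\end{equation}
The width $N$ and the number $pn$ of nonzero labels enter symmetrically. Neither can make up for too small a value of the other.

\section{Which Updates Turn the Hidden Spikes into Features?}\label{sec:risk}

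From now on $\kappa=0$, so $u_l$ and $v_l$ are the singular vectors of the gradient.

\subsection{Keeping the Bulk: Failure at Every Learning Rate}

Consider a step $W_1=W_0+\eta F(H)$. The choice $F(s)=s$ is gradient descent. The choice $F(s)=s/\sqrt{s^2+\epsilon^2}$, for any fixed $\epsilon>0$, is a regularized orthogonalization as in Muon.

\begin{theo}\label{thm:neg}
Suppose Assumption~\ref{ass} holds; the edge condition is not needed here. Let $F$ be smooth and odd, with $|F(s)|\le C|s|$ and $\int F(\sqrt s)^2\mu(ds)>0$. If $F$ is bounded, or if $m=0$, then
\[
\inf_{\eta\in\R}\ \inf_{a,b\in\R^N}\ \big\|a^\top\sigma\big((W_0+\eta F(H))^\top x+b\big)-f^*\big\|_{L^2}^2\;\ge\;\|\mathsf P_{>2}f^*\|_{L^2}^2-o_\P(1).
\]
\end{theo}

For odd targets the right side is the kernel lower bound $\|\mathsf P_{>1}f^*\|^2_{L^2}$ of \cite{BES22}. That paper shows that a plain step beats this bound for $\mathrm{erf}$ and $\tanh$ teachers. Full orthogonalization gives up that advantage. The hidden spikes do not help, because they exceed the bulk only by a constant factor.

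\subsection{Discarding the Bulk: Exact Prediction Risk}

Now orthogonalize only the isolated singular values. For a fixed $\bar\eta>0$, set
\begin{equation}\label{eq:lowrank}
W_1=W_0+\bar\eta\sqrt N\sum_{l=1}^{k+1}u_lv_l^\top .
\end{equation}
This update has Frobenius norm comparable to that of $W_0$, like the large step in \cite{BES22}. For independent $z',z''\sim\cN(0,I_r)$ and $Q$ as in \eqref{eq:Q}, define
\[
\cR_\infty=\E_{z'}\Var_{z''}\Big[\sigma^*\big(Q^{1/2}z'+(I-Q)^{1/2}z''\big)\Big].
\]

\begin{theo}\label{thm:risk}
Suppose Assumption~\ref{ass} holds, $\lambda\to0$, and $n\lambda/\log n\to\infty$. After the step \eqref{eq:lowrank},
\[
\cR(\lambda)\to\cR_\infty .
\]
No other update of bounded rank along leading singular vectors does better. Precisely, fix $K$, and let $W_1$ be computed from the first sample and the initialization. If the columns of $W_1-W_0$ lie in $\operatorname{span}(u_1,\dots,u_K)$, then $\cR(\lambda)\ge\cR_\infty-o_\P(1)$.
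\end{theo}

For the thresholded parity, $\cR_\infty=\sum_q(1-\varrho^q)\|\mathsf P_qf^*\|_{L^2}^2$ under \eqref{eq:threshold}, and $\cR_\infty=\|f^*\|_{L^2}^2$ otherwise. So \eqref{eq:threshold} is also the sharp threshold for nontrivial prediction by these updates. In general we have the following rate.

\begin{coro}\label{cor:rate}
Suppose $v^\top Mv>0$ for all nonzero $v\perp m$. There is a constant $C$, depending only on the law of $(z,t)$, such that for all $\psi_1,\psi_2\ge C$,
\[
\|I-Q\|\le C\Big(\frac1{\psi_1}+\frac1{\psi_2}\Big).
\]
Hence $\cR_\infty\to0$ as $\psi_1,\psi_2\to\infty$. If $\sigma^*$ has a square-integrable weak gradient, then
\[
\cR(\lambda)\le C\,\E\|\nabla\sigma^*\|^2\,\Big(\frac dn+\frac dN\Big)+o_\P(1).
\]
\end{coro}

The hypothesis does not involve the information exponent. It holds in each of the following cases.
\begin{itemize}[leftmargin=*]
\item \textbf{Products, squared loss.} Let $y=\prod_{l\le r}\max(-1,\min(z_l,1))$. Then $M$ is a positive multiple of $I$.
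\item \textbf{Pure Hermite targets, Huber loss.} Let $\sigma^*$ have a single Hermite degree and be constant along no direction, and add independent centered noise. Gaussian integration by parts gives $\E[y^2(zz^\top-I)]=2\E[\nabla\sigma^*\nabla\sigma^{*\top}]\succ0$. So $M\succ0$ once the Huber threshold is large enough.
\item \textbf{Single-index targets, thresholded labels.} Let $r=1$, and suppose $\E[z\mid y]\not\equiv0$ or $\E[z^2\mid y]\not\equiv1$. Use $\ell=\frac12(f-\one\{y\in A\})^2$, with $A=\{\E[z\mid y]>0\}$ or $A=\{\E[z^2\mid y]>1\}$ respectively. All other single-index models have generative exponent at least three. For them, statistical query and low-degree bounds exclude $n\asymp d$ \cite{DPLB24}.
\end{itemize}

\section{Discussion and Conclusion}

We determined the spectrum of the first gradient below its rank-1 spike, and the risk of the low-rank step that uses it. The restriction of one-step learning to a single direction, and to targets with a linear component, comes from the update rule. The gradient of a network of width $N\asymp d$ can already contain the whole teacher subspace. Several questions remain open.

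\begin{itemize}[leftmargin=*]
\item \textbf{Other Activations.} If $\E\sigma''(\xi)\neq0$, the covariance of the columns also contains the square of $\frac1n\sum_it_ix_ix_i^\top$. Our formulas do not cover this case, nor ReLU.
\item \textbf{Outliers Below the Bulk.} Negative eigenvalues of $M$ push teacher directions toward small singular values. Formula \eqref{eq:stieltjes} accounts for this mass, but we have not analyzed the individual singular vectors there.
\item \textbf{The Readout and Further Steps.} Theorem~\ref{thm:risk} uses random biases and a fresh sample. Theorem~\ref{thm:neg} concerns one step, and does not limit what many orthogonalized steps can learn.
\end{itemize}

\appendix

\section{Background}

\paragraph{Conventions.}
We write $A\prec a$, or $A=O_\prec(a)$, if $\P(\|A\|>d^\epsilon a)\le d^{-D}$ for all $\epsilon,D>0$ and all large $d$. Such bounds survive unions over polynomially many indices. Let $\eb_n\in\R^n$ and $\eb\in\R^N$ be the all-ones vectors normalized to unit length. Let $w_j$ be the columns of $W_0$.

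Negating $(w_j,a_j,b_j)$ leaves the network unchanged. It negates the $j$-th column of $W_0$, of $H$ and of each spectral update, and hence the $j$-th feature. So we may assume that $a_j=N^{-1/2}$ for all $j$ at initialization.

\paragraph{Sample Covariance Matrices.}
We use the following known result twice, once for the samples and once for the neurons.

\begin{fact}[\cite{WWF24,SC95}]\label{fact}
Let $p/q\to\gamma\in(0,\infty)$. Let $g_1,\dots,g_q\in\R^p$ be i.i.d.\ and centered, each the image of a standard Gaussian vector under a map with bounded Lipschitz constant. Suppose the spectral distribution of $\Sigma=\Cov(g_1)$ converges to $\rho\ne\delta_0$. Put $\hS=\frac1q\sum_jg_jg_j^\top$ and
\[
Z_\rho(\omega)=\omega\Big(1+\gamma\int\frac{s}{\omega-s}\,\rho(ds)\Big).
\]
For $\zeta\in\C^+$, the equation $Z_\rho(\omega)=\zeta$ has a unique solution $\omega_\rho(\zeta)\in\C^+$, which is analytic in $\zeta$.
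\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The spectral distribution of $\hS$ converges to a deterministic limit. For each $\zeta\in\C^+$,
\[
v^\top(\hS-\zeta)^{-1}v'-\frac{\omega_\rho(\zeta)}{\zeta}\,v^\top(\Sigma-\omega_\rho(\zeta))^{-1}v'\to0,
\]
uniformly over any deterministic family of polynomially many bounded vectors $v,v'$.
\item Suppose $Z_\rho$ has a minimizer $\omega_*$ in $(\max\supp\rho,\infty)$. Then the limiting distribution has right endpoint $Z_\rho(\omega_*)$. The function $\omega_\rho$ extends analytically through $(Z_\rho(\omega_*),\infty)$, where it inverts $Z_\rho$ on $(\omega_*,\infty)$. If also $\limsup\|\Sigma\|\le\max\supp\rho$, then $\|\hS\|\to Z_\rho(\omega_*)$.
\end{enumerate}
\end{fact}

The resolvent approximation, and the absence of eigenvalues away from the support of the finite-$p$ Marchenko--Pastur law, are proved in \cite{WWF24} for vectors whose quadratic forms concentrate. That hypothesis follows here from the Hanson--Wright inequality of \cite{Ada15}. The description of the support is from \cite{SC95}. The last claim combines the two: at any $\omega>\omega_*$ the finite-$p$ version of $Z_\rho$ eventually has positive derivative, so its value bounds the finite-$p$ support.

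\paragraph{Other Tools.}
We use Gaussian concentration, the Gaussian Poincar\'e inequality, Wedin's theorem and the matrix Chernoff bound. We also use the following three facts.
\begin{enumerate}[label=(T\arabic*),leftmargin=*]
\item A matrix with dimensions of order $d$, whose columns are independent, centered and uniformly sub-Gaussian, has norm $O(\sqrt d)$ with probability $1-e^{-cd}$.
\item If $F$ is smooth, odd and compactly supported, then $\|F(A)-F(A')\|\le C_F\|A-A'\|$. Indeed, $F(A)$ is a block of $F$ applied to $\big(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\big)$, and the bound follows from Fourier inversion.
\item Let $\Psi$ be a $C^2$ function of a standard Gaussian vector, with $\|\nabla\Psi\|\le L_1$ and $\|\nabla^2\Psi\|\le L_2$. Its law is within $2\sqrt5L_1L_2/\Var\Psi$, in total variation, of the Gaussian law with the same mean and variance \cite{Cha09}.
\end{enumerate}

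\section{Proof for the Gradient Matrix}

\subsection{The Randomness of the Samples}

Let $X\in\R^{n\times d}$ have rows $x_i^\top$, and define
\[
D=\diag(t_i),\quad Y=\frac{DX}{\sqrt n},\quad \Sigma_\tau=Y^\top Y,\quad u=Y^\top\eb_n=\frac1n\sum_it_ix_i,\quad \hu=\frac{u}{\|u\|},\quad P=I-\hu\hu^\top .
\]
We have $\|X\|=O(\sqrt d)$ and $\|Y\|=O(1)$ with probability $1-e^{-cd}$. The law of large numbers gives
\begin{equation}\label{eq:u}
U^\top u\to m,\qquad\|u\|^2\to\|m\|^2+\E\tau/\psi_1 .
\end{equation}
In particular, the smallest singular value of $[U,\hu]$ stays bounded away from zero.

\begin{lemm}\label{lem:K}
Given $X$, let $\bar\mu\in\R^n$ and $K$ be the mean and covariance of $\sigma'(Xw)$, for $w\sim\cN(0,I/d)$. Then $\|\bar\mu-\mu_1\one\|\prec1$, and $\|K-\nu I-c_0\one\one^\top/d\|\to0$ for a constant $c_0$.
\end{lemm}

\begin{proof}
Put $l_i=\|x_i\|/\sqrt d$, and let $\varrho_{ij}$ be the cosine of the angle between $x_i$ and $x_j$. Then $|l_i-1|\prec d^{-1/2}$, which gives the first claim and $K_{ii}=\nu+O_\prec(d^{-1/2})$. For $i\neq j$ we have $|\varrho_{ij}|\prec d^{-1/2}$.

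Let $\nu_q(l)$ be the normalized Hermite coefficients of $\sigma'(l\,\cdot)$. They are Lipschitz in $l$, and vanish for odd $q$ because $\sigma'$ is even. With $c_0=\nu_2(1)^2$, for $i\neq j$,
\[
K_{ij}=\sum_{q\ge2}\nu_q(l_i)\nu_q(l_j)\varrho_{ij}^q=c_0\varrho_{ij}^2+O_\prec(d^{-3/2}).
\]
The errors have row sums $O_\prec(d^{-1/2})$. It remains to show that the matrix $E_{ij}=(\varrho_{ij}^2-1/d)\one\{i\ne j\}$ has vanishing norm.

On the unit sphere, the kernel $\langle x,x'\rangle^2-1/d$ has a single nonzero eigenvalue $2/(d(d+2))$, of multiplicity less than $d^2$. Hence each term of $\E\Tr E^4$ with four distinct indices is $O(d^{-6})$. Each of the other $O(n^3)$ terms is $O(d^{-4})$, by H\"older's inequality. So $\E\Tr E^4=O(1/d)$.
\end{proof}

Next define
\[
\omega(\theta)=\frac{\theta}{\psi_1}+\theta h(\theta)=\frac\theta{\psi_1}+\E\tau+\E\frac{\tau^2}{\theta-\tau}.
\]
This function is strictly convex on $(\bar\tau,\infty)$. By the edge condition its derivative tends to $-\infty$ at $\bar\tau$, so it has a minimizer $\theta_0>\bar\tau$. Put $\omega_+=\omega(\theta_0)$. We extend $\omega$ and the functions in \eqref{eq:defs} to $\theta\in\C^+$ by the same formulas.

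\begin{lemm}\label{lem:data}
The spectral distribution of $P\Sigma_\tau P$ converges to a law $\rho_1$ with right endpoint $\omega_+$. The compression of $\Sigma_\tau$ to the orthogonal complement of $U$ has norm tending to $\omega_+$. The function $\omega(\cdot)$ has an analytic right inverse $\omega\mapsto\theta$ from $\C^+$ to $\C^+$, which extends through $(\omega_+,\infty)$ with values in $(\theta_0,\infty)$. For $\omega\in\C^+$,
\begin{gather}
\int\frac{s\,\rho_1(ds)}{\omega-s}=\psi_1h(\theta),\qquad\int\frac{\rho_1(ds)}{\omega-s}=\frac{\psi_1}{\theta},\label{eq:rho1}\\
U^\top P(P\Sigma_\tau P-\omega)^{-1}PU\to S_1(\omega):=\frac{\psi_1}{\theta}\big(\Gamma(\theta)-I\big)^{-1}.\label{eq:S1}
\end{gather}
Moreover, the vectors $p_i=PY^\top e_i$ satisfy
\begin{equation}\label{eq:pi}
\max_{i\le n}\Big|p_i^\top(P\Sigma_\tau P-\omega)^{-1}p_i-\frac{\tau_i}{\tau_i-\theta}\Big|\to0 .
\end{equation}
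\end{lemm}

\begin{proof}
Condition on $(z_i,y_i)_{i\le n}$. Let $L=YU$, whose rows are $t_iz_i^\top/\sqrt n$. Then
\[
YY^\top=\tfrac1nDX_\perp X_\perp^\top D+LL^\top,
\]
where $X_\perp\in\R^{n\times(d-r)}$ is an independent standard Gaussian matrix. Apply Fact~\ref{fact} to the first term, with $\gamma=\psi_1$ and $\rho$ the law of $\tau/\psi_1$. Here $Z_\rho(\theta/\psi_1)=\omega(\theta)$. This gives the inverse function and the statements about $\omega_+$. It also shows that
\[
\Omega:=-\omega\big(\tfrac1nDX_\perp X_\perp^\top D-\omega\big)^{-1}
\]
may be replaced by $\diag\big(\theta/(\theta-\tau_i)\big)$ in bilinear forms.

Changes of bounded rank do not affect spectral distributions. So the first integral in \eqref{eq:rho1} equals $\lim d^{-1}\Tr(\Omega-I)=\psi_1h$. The second equals $(1+\psi_1h)/\omega=\psi_1/\theta$.

Let $R=(\Sigma_\tau-\omega)^{-1}$ and $A=L^\top\Omega L-\omega I$. The Woodbury formula gives
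\begin{equation}\label{eq:wood}
U^\top RU=A^{-1},\qquad U^\top RY^\top=A^{-1}L^\top\Omega,\qquad YRY^\top=I-\Omega+\Omega LA^{-1}L^\top\Omega .
\end{equation}
The resolvent of the compression is
\begin{equation}\label{eq:compress}
P(P\Sigma_\tau P-\omega)^{-1}P=R-\frac{Ruu^\top R}{u^\top Ru}.
\end{equation}
Here $\|A^{-1}\|\le1/\operatorname{Im}\omega$, and $\operatorname{Im}u^\top Ru$ is bounded below. By the law of large numbers,
\[
A\to\bar A:=\theta\,\E\frac{\tau zz^\top}{\theta-\tau}-\omega I,\qquad L^\top\Omega\eb_n\to\theta\beta,\qquad \eb_n^\top\Omega\eb_n\to1+h .
\]
Substitute $u=Y^\top\eb_n$ into \eqref{eq:compress} and use \eqref{eq:wood}. The left side of \eqref{eq:S1} converges to
\[
\bar A^{-1}+\frac{\theta^2\bar A^{-1}\beta\beta^\top\bar A^{-1}}{h-\theta^2\beta^\top\bar A^{-1}\beta}
=\Big(\bar A-\frac{\theta^2\beta\beta^\top}{h}\Big)^{-1}=\frac{\psi_1}{\theta}(\Gamma-I)^{-1}.
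\]
We used that $h\ne0$ on $\C^+$.

Finally, $\max_i\|z_i\|/\sqrt n\to0$, so $e_i^\top\Omega L\to0$ and $e_i^\top\Omega\eb_n\to0$ uniformly in $i$. By \eqref{eq:wood} and \eqref{eq:compress}, the form in \eqref{eq:pi} equals $1-\Omega_{ii}+o_\P(1)$, uniformly in $i$.
\end{proof}

To prove convergence in probability, it suffices to find within every subsequence a further subsequence along which it holds. We may therefore assume that the limits above hold almost surely. This is first arranged for a countable dense set of $\omega$, and extends to all $\omega\in\C^+$ by equicontinuity. \emph{From now on we condition on the first sample}, unless stated otherwise.

\subsection{Removing the Rank-1 Spike}

Put $\xi_j=\sigma'(Xw_j)-\bar\mu$ and $\Xi=[\xi_1,\dots,\xi_N]$. Define
\[
g_j=P\big(\nu^{-1/2}Y^\top\xi_j+\sqrt{\kappa d}\,w_j\big),\quad B=\frac{[g_1,\dots,g_N]}{\sqrt N},\quad B_c=B(I-\eb\eb^\top),\quad\hS=BB^\top .
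\]
The $g_j$ are i.i.d.\ and centered. Both $\xi_j$ and $g_j$ are $O(1)$-Lipschitz functions of $\sqrt d\,w_j$, so (T1) applies to $\Xi$ and to $\sqrt NB$. Since $\xi_j$ is even in $w_j$, it is uncorrelated with $w_j$. Lemma~\ref{lem:K} and $PY^\top\one=0$ then give
\begin{equation}\label{eq:Sigma}
\Sigma:=\Cov(g_1)=P(\Sigma_\tau+\kappa I)P+o(1)\quad\text{in operator norm.}
\end{equation}

\begin{lemm}\label{lem:spike}
Let $\Lambda=\mu_1\sqrt{n/\nu}\,\|u\|$. Then $s_1=\Lambda+O_\prec(1)$. For a suitable choice of sign, each of
\[
u_1-\hu,\qquad v_1-\eb,\qquad H_\kappa-s_1u_1v_1^\top-B_c
\]
is $O_\prec(d^{-1/2})$.
\end{lemm}

\begin{proof}
The initial output $f(x_i)$ is an average of $N$ bounded, centered, independent variables. Hence $\delta_i:=-\partial_f\ell(f(x_i),y_i)-t_i\prec d^{-1/2}$. We have
\[
H=(\nu nN)^{-1/2}X^\top(D+\diag\delta)(\bar\mu\one^\top+\Xi).
\]
Let $B^\circ$ be defined like $B$ but without the projection $P$. Expanding the product gives
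\[
H_\kappa=(\Lambda\hu+q)\eb^\top+B^\circ+(\nu nN)^{-1/2}X^\top\diag(\delta)\,\Xi,
\]
where $q=\nu^{-1/2}Y^\top(\bar\mu-\mu_1\one)+(\nu n)^{-1/2}X^\top\diag(\delta)\bar\mu$. We have $q\prec1$ and $B^\circ\prec1$, and the last term is $O_\prec(d^{-1/2})$. Since $\Lambda\asymp\sqrt d$, the claims about $s_1,u_1,v_1$ follow from the theorems of Weyl and Wedin.

Next, $H_\kappa-s_1u_1v_1^\top=(I-u_1u_1^\top)H_\kappa(I-v_1v_1^\top)$. In this product, $\Lambda\hu\eb^\top$ contributes $O_\prec(\Lambda/d)$ and $q\eb^\top$ contributes $O_\prec(d^{-1/2})$. The term $B^\circ$ contributes $B_c+O_\prec(d^{-1/2})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:measure}}\label{app:measure}

The claims about $s_1$ and $u_1$ follow from Lemma~\ref{lem:spike} and \eqref{eq:u}.

\paragraph{The Function $\zeta$.}
The functions $\theta\varphi$ and $\varphi$ are positive, decreasing and strictly convex on $(\bar\tau,\infty)$. Hence so is their product, and
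\[
\psi_1\zeta=\theta+(1+\psi_2^{-1})\,\theta\varphi+\psi_2^{-1}\theta\varphi^2
\]
is strictly convex and tends to infinity with $\theta$. Also $\zeta=(\omega+\kappa)(1+\varphi/\psi_2)$, so $\zeta'<0$ on $(\bar\tau,\theta_0]$. The minimizer therefore satisfies $\theta_+>\theta_0$, and $\omega'(\theta_+)>0$.

\paragraph{The Randomness of the Neurons.}
Apply Fact~\ref{fact} to $\hS$, with $\gamma=1/\psi_2$ and with $\rho$ the shift of $\rho_1$ by $\kappa$. Given $\zeta\in\C^+$, write $\omega_\rho(\zeta)=\omega+\kappa$, and let $\theta$ correspond to $\omega$ as in Lemma~\ref{lem:data}. By \eqref{eq:rho1},
\[
\int\frac{s+\kappa}{\omega-s}\rho_1(ds)=\varphi(\theta),\qquad\text{so}\qquad\zeta=Z_\rho(\omega+\kappa)=\zeta(\theta).
\]
Thus the limiting spectral distribution $\mu$ of $\hS$ has right endpoint $\zeta_+$. The map $\zeta\mapsto\theta$ extends analytically through $(\zeta_+,\infty)$, with values in $(\theta_+,\infty)$. Since $\omega+\kappa=\theta(1+\varphi)/\psi_1$, Fact~\ref{fact}(a), Lemma~\ref{lem:data} and \eqref{eq:Sigma} give
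\begin{equation}\label{eq:S2}
\frac1d\Tr(\hS-\zeta)^{-1}\to-\frac{1+\varphi}{\zeta},\qquad
U^\top P(\hS-\zeta)^{-1}PU\to S(\zeta):=\frac{1+\varphi}{\zeta}(\Gamma-I)^{-1}.
\end{equation}

\paragraph{Centering.}
We have $B_cB_c^\top=\hS-\bar g\bar g^\top$, where $\bar g=B\eb=\frac1N\sum_jg_j$. Write $R=(\hS-\zeta)^{-1}$. We claim that $v^\top R\bar g\to0$ for any deterministic unit vector $v$.

The matrix $RB$ is a block of the resolvent of $\big(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\big)$ at $\sqrt\zeta$. So $v^\top R\bar g$ is an $O(N^{-1/2})$-Lipschitz function of $\sqrt d\,W_0$, and its variance vanishes. Let $R_1$ be the resolvent with column $1$ removed. By exchangeability and the Sherman--Morrison formula,
\[
\E\,v^\top R\bar g=\E\,\frac{v^\top R_1g_1}{1+g_1^\top R_1g_1/N}.
\]
Replace the denominator by $1+\Tr(\Sigma R_1)/N$. Both denominators have modulus at least $\operatorname{Im}\zeta/|\zeta|$, and they differ by $O(N^{-1/2})$ in $L^2$. The numerator is bounded in $L^2$, so the error vanishes. After the replacement the expectation is zero. This proves the claim.

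With $R_c=(B_cB_c^\top-\zeta)^{-1}$, we have $R_c=R+(1+\bar g^\top R_c\bar g)R\bar g\bar g^\top R$. So \eqref{eq:S2} also holds with $B_cB_c^\top$ in place of $\hS$. By Lemma~\ref{lem:spike}, the Stieltjes transforms of $\mu_d$ and $\Theta_d$ have the same limits. These measures have bounded mass and, w.h.p., bounded support. Hence they converge weakly, and \eqref{eq:stieltjes} follows by analytic continuation. \qed

\subsection{Proof of Theorem~\ref{thm:bbp}}\label{app:bbp}

\paragraph{Step 1: The Roots.}
The function $S_1$ in \eqref{eq:S1} is the Stieltjes transform of a positive semidefinite matrix measure. It extends meromorphically through $(\omega_+,\infty)$, so its poles there are simple, with negative semidefinite residues. Since $\omega'>0$ on $(\theta_0,\infty)$, the same is true of $(\Gamma-I)^{-1}$ as a function of $\theta>\theta_0$.

Let $\theta>\theta_0$ be a root, with kernel basis $V$. Expand the identity $(\Gamma-I)(\Gamma-I)^{-1}=I$ at $\theta$. The leading order, together with symmetry, shows that the residue has the form $VJV^\top$. The next order gives $V^\top\Gamma'(\theta)V\,J=I$. Therefore $V^\top\Gamma'(\theta)V$ is negative definite, and the residue is $V(V^\top\Gamma'V)^{-1}V^\top$.

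It follows that eigenvalues of $\Gamma$ can meet the level $1$ only by crossing it strictly downward. For large $\theta$ they are all below $1$, because the first term of $\Gamma$ vanishes at infinity and the second is negative semidefinite. So $(\theta_+,\infty)$ contains exactly $k$ roots, counted as in the theorem.

\paragraph{Step 2: The Atoms of $\Theta$.}
By \eqref{eq:S2}, the transform $S$ is meromorphic and real on $(\zeta_+,\infty)$. On this interval, $\Theta$ thus consists of atoms at the points $\zeta(\theta_l)$. Each mass is minus the residue of $S$, which is the right side of \eqref{eq:overlap}.

There is no atom at $\zeta_+$. Indeed, as $\theta\downarrow\theta_+$ we have $\zeta(\theta)-\zeta_+=O((\theta-\theta_+)^2)$. Step 1 gives $S=O((\theta-\theta_+)^{-1})$, because $\theta_+>\theta_0$.

\paragraph{Step 3: Every Outlier Is Informative.}
Let $\mathcal V$ be the orthogonal complement of $U$ and $\hu$. By Lemma~\ref{lem:data} and \eqref{eq:Sigma}, the compression of $\Sigma$ to $\mathcal V$ has norm at most $\omega_++\kappa+o(1)$. By Fact~\ref{fact}(b), the compression of $\hS$ to $\mathcal V$ has norm tending to $\zeta_+$. Since $[U,\hu]$ is well conditioned, uniformly over unit vectors $v$,
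\[
(v^\top\hS v)^{1/2}\le\sqrt{\zeta_+}+o_\P(1)+C\big(\|U^\top v\|+|\hu^\top v|\big).
\]
Fix $\epsilon>0$, and let $v$ be a unit vector in the span of those $u_l$, $l\ge2$, with $s_l^2\ge\zeta_++\epsilon$. Lemma~\ref{lem:spike} and $B_cB_c^\top\preceq\hS$ give $\hu^\top v=o_\P(1)$ and $v^\top\hS v\ge\zeta_++\epsilon-o_\P(1)$. Hence w.h.p.\ every such $v$ satisfies $\|U^\top v\|\ge c_\epsilon$, for a constant $c_\epsilon>0$.

Let $\mathcal I\subset[\zeta_++\epsilon,\infty)$ be an interval whose endpoints are not atoms of $\Theta$. By the previous bound, the number of $l\ge2$ with $s_l^2\in\mathcal I$ equals $\rank\Theta_d(\mathcal I)$, and the nonzero eigenvalues of $\Theta_d(\mathcal I)$ are at least $c_\epsilon^2$. Since $\Theta_d(\mathcal I)\to\Theta(\mathcal I)$, this number equals $\rank\Theta(\mathcal I)$ w.h.p. Together with Step 2, this proves (i) and (ii), and shows that $\rank\Qo=k$.

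For fixed $l>k$ we get $s_{1+l}^2\to\zeta_+$, because $\zeta_+\in\supp\mu$. Then $U^\top u_{1+l}\to0$, because $\Theta(\{\zeta_+\})=0$. This proves (iii). \qed

\medskip
The same argument applies to the eigenvalues and eigenvectors of $\hS$ itself. They have the same limits, with the index shifted by one.

\section{Proof for Updates That Keep the Bulk}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
We use only \eqref{eq:u}, Lemma~\ref{lem:spike} and the convergence of $\mu_d$. None of them needs the edge condition. Let $P^\circ=I$ if $F$ is bounded, and $P^\circ=P$ otherwise. In the second case $m=0$. So $U^\top P^\circ U\to I$ in both cases.

\paragraph{Step 1: Reduction to the Bulk.}
We have $F(H)=F(s_1)u_1v_1^\top+F(H-s_1u_1v_1^\top)$. By Lemma~\ref{lem:spike}, $F(s_1)P^\circ u_1\prec1$ in both cases, and every entry of $v_1$ is $O_\prec(d^{-1/2})$.

Let $F_0$ be smooth, odd and compactly supported, and equal to $F$ on a large fixed interval. Put $O=F_0(B_c)$, with columns $o_j$, and note that $PO=O$. By (T1), (T2), Lemma~\ref{lem:spike} and $\hu^\top w_j\prec d^{-1/2}$, the columns $w_j^1$ of $W_0+\eta F(H)$ satisfy
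\begin{equation}\label{eq:cols}
P^\circ w_j^1=w_j+\eta\,o_j+(1+|\eta|)\,O_\prec(d^{-1/2}),
\end{equation}
simultaneously for all $\eta$.

\paragraph{Step 2: Near-orthogonality.}
Let $F_1$ be a similar cutoff of the identity, so that $F_1(W_0)=W_0$ with probability $1-e^{-cd}$. By (T2), each entry of $U^\top O$, $O^\top O$ and $F_1(W_0)^\top O$ is an $O(d^{-1/2})$-Lipschitz function of $\sqrt d\,W_0$. Each entry is therefore within $O_\prec(d^{-1/2})$ of its mean.

The columns $o_j$ are exchangeable, and they sum to zero because $B_c\eb=0$. Hence
\[
\E o_j=0,\qquad\E\|o_j\|^2\to\frac1{\psi_2}\int F(\sqrt s)^2\mu(ds)>0,\qquad\E\,o_i^\top o_j=-\frac{\E\|o_1\|^2}{N-1}\quad(i\ne j).
\]
Since $\kappa=0$, the matrix $O$ is even in $W_0$. So $F_1(W_0)^\top O$ has mean zero.

Combine these facts with \eqref{eq:cols} and the standard bounds $w_i^\top w_j=\one\{i=j\}+O_\prec(d^{-1/2})$ and $U^\top w_j\prec d^{-1/2}$. We get $\|P^\circ w_j^1\|\asymp1+|\eta|$. Moreover, w.h.p.\ and for all $\eta$, the unit vectors $\bar w_j=P^\circ w_j^1/\|P^\circ w_j^1\|$ satisfy
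\[
\max_{i\ne j}|\bar w_i^\top\bar w_j|\le d^{-2/5},\qquad\max_j\|U^\top\bar w_j\|\le d^{-2/5}.
\]

\paragraph{Step 3: Hermite Components.}
Fix $q\ge3$, and identify $\mathsf P_qf^*$ isometrically with a symmetric tensor $T_q$. The degree-$q$ component of any function of $x^\top w_j^1$ is a multiple of $(w_j^1)^{\otimes q}$. Apply the contraction $(P^\circ)^{\otimes q}$. The degree-$q$ error of any readout is then at least the distance from $(P^\circ)^{\otimes q}T_q$ to the span of the tensors $\bar w_j^{\otimes q}$.

The Gram matrix of these tensors is within $Nd^{-6/5}=o(1)$ of the identity. So the projection of $(P^\circ)^{\otimes q}T_q$ onto their span has squared norm at most
\[
2\sum_j\langle T_q,\bar w_j^{\otimes q}\rangle^2\le2\|T_q\|^2Nd^{-12/5}\to0 .
\]
Also $\|(P^\circ)^{\otimes q}T_q\|\to\|T_q\|$, because $U^\top P^\circ U\to I$. Sum over $3\le q\le q_0$, and then let $q_0\to\infty$.
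\end{proof}

\section{Proof for the Low-rank Update}

Throughout this section $\kappa=0$. The left singular vectors decide which subspace the features can see. We must also show that the right singular vectors spread the neurons over that subspace.

\subsection{The Right Singular Vectors}

Assume $k\ge1$. Fix a circle $\mathcal C\subset\{\operatorname{Re}\zeta>\zeta_+\}$ that encloses all the points $\zeta(\theta_l)$. W.h.p., $\hS$ has exactly $k$ eigenvalues inside $\mathcal C$, and its spectrum stays a fixed distance from $\mathcal C$. Let $\Pi$ be the spectral projector for these eigenvalues. Let $V_*$ be an orthonormal basis of the range of $\Qo$. Then
\[
\hE=\Pi UV_*\,(V_*^\top U^\top\Pi UV_*)^{-1/2}
\]
is an orthonormal basis of the range of $\Pi$. It does not depend on the order of the neurons. Let $\chi(s)=s^{-1/2}$ inside $\mathcal C$ and $\chi(s)=0$ outside, and put
\[
\alpha_j=\hE^\top\chi(\hS)g_j\in\R^k,\qquad\text{so that}\qquad\frac1N\sum_j\alpha_j\alpha_j^\top=I_k .
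\]

\begin{lemm}\label{lem:right}
There are random matrices $T$, with eigenvalues in a fixed compact subset of $(0,\infty)$ w.h.p., such that the empirical law of $(T^{-1/2}\alpha_j)_{j\le N}$ converges weakly to $\cN(0,I_k)$. Moreover,
\begin{equation}\label{eq:polar}
\Big\|\sum_{l=1}^{k+1}u_lv_l^\top-\hu\eb^\top-\frac{1}{\sqrt N}\hE\,[\alpha_1,\dots,\alpha_N]\Big\|_F\to0 .
\end{equation}
\end{lemm}

\begin{proof}
Use primes for objects computed without columns $1$ and $2$. They obey the same limit theorems. Let $g=[g_1,g_2]$ and $R=(\hS-\zeta)^{-1}$, and write $\omega=\omega_\rho(\zeta)$. This function is analytic and nonzero on $\{\operatorname{Re}\zeta>\zeta_+\}$.

\emph{Step 1: leaving out two neurons.} With $J=(I_2+g^\top R'g/N)^{-1}$, the Woodbury formula gives
\[
Rg=R'gJ,\qquad R-R'=-R'gJg^\top R'/N .
\]
By concentration of quadratic forms and Fact~\ref{fact}(a), for nonreal $\zeta$,
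\[
J^{-1}\to\Big(1+\frac{\omega}{\psi_2\zeta}\int\frac{s\,\rho_1(ds)}{s-\omega}\Big)I_2=\frac\omega\zeta I_2 .
\]
By equicontinuity the convergence is uniform on $\mathcal C$. Independence gives $\hE'^\top g=O_\P(1)$. Since $\hE'$ spans an invariant subspace of $R'$, we also have $\hE'^\top R'g=O_\P(1)$, uniformly on $\mathcal C$. Therefore $\hE'^\top(R-R')=O_\P(N^{-1/2})$ on $\mathcal C$.

Integrating over $\mathcal C$ gives $\Pi'(\Pi-\Pi')\to0$. The two projectors have equal rank, so $\|\Pi-\Pi'\|\to0$ and $\|\hE-\hE'\|\to0$.

Let $\tilde\chi(s)=s^{1/2}/\omega_\rho(s)$ inside $\mathcal C$ and $\tilde\chi(s)=0$ outside. Put $A=\tilde\chi(\hS)\hE$. The same integration gives $\|A-A'\|\to0$. Integrating $\zeta^{-1/2}\hE'^\top Rg$ gives
\begin{equation}\label{eq:alpha}
[\alpha_1,\alpha_2]=A'^\top[g_1,g_2]+o_\P(1).
\end{equation}

Set $T=A^\top\Sigma A$, which is bounded. We have $\hS=PY^\top\Xi\Xi^\top YP/(\nu N)\preceq CP\Sigma_\tau P$. So by \eqref{eq:Sigma}, $v^\top\Sigma v\ge\zeta_+/C-o(1)$ for all unit vectors $v$ in the range of $\Pi$. Hence $T$ is also bounded below.

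\emph{Step 2: no sample dominates.} By Fact~\ref{fact}(a), \eqref{eq:pi} and \eqref{eq:Sigma}, for $\zeta\in\C^+$ and uniformly in $i$,
\[
p_i^\top R'p_i-\frac{\omega}{\zeta}\,\frac{\tau_i}{\tau_i-\theta}\to0 .
\]
For every $\tau_i\in[0,\bar\tau]$, the second term is analytic and real on $(\zeta_+,\infty)$. Take any sequence of indices $i$, and a subsequence along which $\tau_i$ converges. The spectral measures of $\hS'$ at $p_i$ have bounded mass and support, and their limit puts no mass on $(\zeta_+,\infty)$. Choosing the maximizing index shows that $\max_i\|\Pi'p_i\|\to0$.

\emph{Step 3: asymptotic normality.} Condition on neurons $3,\dots,N$. For a unit vector $v\in\R^k$,
\[
v^\top A'^\top g_1=\nu^{-1/2}\sum_{i=1}^nc_i\big(\sigma'(x_i^\top w_1)-\bar\mu_i\big),\qquad c_i=p_i^\top A'v .
\]
We have $\|c\|=O(1)$, and Step 2 gives $\|c\|_\infty\to0$, uniformly in $v$. As a function of $\sqrt d\,w_1$, this sum has gradient of norm $O(\|c\|)$ and Hessian of norm $O(\|c\|_\infty)$. Its variance $v^\top T'v$ is bounded below. By (T3) it is asymptotically Gaussian.

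The vectors $g_1$ and $g_2$ are conditionally independent, and $T-T'\to0$. So by \eqref{eq:alpha}, $(T^{-1/2}\alpha_1,T^{-1/2}\alpha_2)$ converges in law to a pair of independent standard Gaussian vectors. By exchangeability, the empirical average of any bounded continuous function has the correct limiting mean and vanishing variance. This proves the first claim.

\emph{Step 4: proof of \eqref{eq:polar}.} The empirical second moments of the $\alpha_j$ are bounded, so the first claim gives $\frac1N\sum_j\alpha_j\to0$. Since $\chi(\hS)B=N^{-1/2}\hE[\alpha_1,\dots,\alpha_N]$, the top $k$ right singular vectors of $B$ are asymptotically orthogonal to $\eb$.

Let $\tilde e$ be the normalized projection of $\eb$ onto their orthogonal complement. Then $\|B_c-B(I-\tilde e\tilde e^\top)\|\to0$. The matrix $B(I-\tilde e\tilde e^\top)$ has the same top $k$ singular triples as $B$, and its other singular values are at most $\sqrt{\zeta_+}+o_\P(1)$. Apply (T2) to a function that equals one near the outliers and zero near the bulk. With Lemma~\ref{lem:spike}, this gives \eqref{eq:polar} in operator norm. The rank is bounded, so it also holds in Frobenius norm.
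\end{proof}

If $k=0$, then $\hE$ and $\alpha_j$ are absent, and \eqref{eq:polar} follows directly from Lemma~\ref{lem:spike}.

\subsection{Constructing a Good Readout}

Put $\bar\sigma(s)=\E\sigma(s+\xi)$ for $\xi\sim\cN(0,1)$. For $\hat z=(\hat z_0,\hat z_1)\in\R\times\R^k$, define
\[
\Psi_{\alpha,b}(\hat z)=\bar\sigma\big(\bar\eta(\hat z_0+\alpha^\top\hat z_1)+b\big),\qquad\alpha\in\R^k,\ b\in\R .
\]

\begin{lemm}\label{lem:dense}
The functions $\Psi_{\alpha,b}$ span a dense subspace of $L^2(\cN(0,I_{k+1}))$.
\end{lemm}

\begin{proof}
Let $\Phi$ be orthogonal to all of them, and fix $\alpha$. Let $\pi$ be the law of $\bar\eta(\hat z_0+\alpha^\top\hat z_1)$ weighted by $\Phi$. It is a finite signed measure whose Fourier transform is entire. Differentiating in $b$ gives $\int\bar\sigma'(s+b)\pi(ds)=0$ for all $b$.

The function $\bar\sigma'$ is integrable with positive integral, so its Fourier transform is nonzero near the origin. Hence that of $\pi$ vanishes near the origin, and therefore everywhere. Thus $\E[\Phi\,e^{is(\hat z_0+\alpha^\top\hat z_1)}]=0$ for all $s$ and $\alpha$. The frequencies $(s,s\alpha)$ are dense in $\R^{k+1}$, so $\Phi=0$.
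\end{proof}

The next construction averages neurons that received nearly the same update, an idea taken from \cite{BES22}.

\begin{lemm}\label{lem:oracle}
For every $\delta>0$ there is $C_\delta$ such that, w.h.p., some $a$ with $\|a\|\le C_\delta$ satisfies $\|a^\top\phi-f^*\|_{L^2}\le\sqrt{\cR_\infty}+3\delta$.
\end{lemm}

\begin{proof}
Let $E_+=[\hu,\hE]$ and $\hat z=E_+^\top x$. By \eqref{eq:u} and Appendix~\ref{app:bbp}, $U^\top E_+$ converges to a deterministic matrix $O$ with $OO^\top=Q$. Define
\[
\Phi_O(\hat z)=\E_{z''}\,\sigma^*\big(O\hat z+(I-OO^\top)^{1/2}z''\big).
\]
The map $O\mapsto\Phi_O$ is continuous into $L^2$. This is clear for Lipschitz $\sigma^*$, and extends by density because $\sigma^*\mapsto\Phi_O$ is a contraction. Since $\E[f^*\mid\hat z]=\Phi_{U^\top E_+}(\hat z)$, we get $\|f^*-\Phi_O(\hat z)\|_{L^2}^2\to\cR_\infty$.

By Lemma~\ref{lem:dense}, choose a finite sum $\sum_ic_i\Psi_{\alpha^{(i)},b^{(i)}}$ within $\delta$ of $\Phi_O$. Choose disjoint balls around the points $(\alpha^{(i)},b^{(i)})$, so small that moving each point within its ball changes the sum by at most $\delta/2$ in $L^2$. Let $\mathcal J_i$ be the set of $j$ with $(\alpha_j,b_j)$ in the $i$-th ball. By Lemma~\ref{lem:right} and the independence of the biases, $|\mathcal J_i|\ge c_\delta N$ w.h.p. Set $a_j=\sqrt N c_i/|\mathcal J_i|$ on $\mathcal J_i$, and $a_j=0$ elsewhere. Then $\|a\|\le C_\delta$.

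Let $P_+=I-E_+E_+^\top$. Replace the $j$-th column of $W_1$ by $P_+w_j+\bar\eta(\hu+\hE\alpha_j)$. By \eqref{eq:polar} and $\|E_+^\top W_0\|_F=O_\P(1)$, this changes $W_1$ by $o_\P(\sqrt N)$ in Frobenius norm. It therefore changes $a^\top\phi$ by $o_\P(1)$ in $L^2$.

After the replacement, the Poincar\'e inequality bounds the variance of $a^\top\phi$ given $\hat z$ by $C\|W_0\|^2\|a\|^2/N\to0$. Also $\frac1N\sum_j(\|P_+w_j\|-1)^2\to0$. So the conditional mean is within $o_\P(1)$ of
\[
\sum_i\frac{c_i}{|\mathcal J_i|}\sum_{j\in\mathcal J_i}\Psi_{\alpha_j,b_j}(\hat z),
\]
which is within $3\delta/2$ of $\Phi_O$.
\end{proof}

\subsection{Prediction Risk of Ridge Regression}

\begin{proof}[Proof of Theorem~\ref{thm:risk}]
\emph{Upper bound.} Condition on $W_1$ and $b$. Let $\Sigma_\phi=\E\phi\phi^\top$, and let $\widehat\Sigma_\phi$ be its empirical version on the fresh sample. Let $a_\lambda$ minimize $\|a^\top\phi-f^*\|_{L^2}^2+\lambda\|a\|^2$. Since $\lambda\to0$, Lemma~\ref{lem:oracle} gives $\|a_\lambda^\top\phi-f^*\|_{L^2}^2\le\cR_\infty+o_\P(1)$.

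The normal equations give
\[
\hat a-a_\lambda=(\widehat\Sigma_\phi+\lambda)^{-1}\varepsilon,\qquad
\varepsilon=\frac1n\sum_i\phi(\tilde x_i)\big(\tilde y_i-a_\lambda^\top\phi(\tilde x_i)\big)-\lambda a_\lambda,
\]
with $\E\varepsilon=0$. We have $\|\phi\|\le\|\sigma\|_\infty$, and comparison with $a=0$ gives $\E(y-a_\lambda^\top\phi)^2\le\E y^2$. Hence $\E\|\varepsilon\|^2\le C/n$.

By the matrix Chernoff bound, $\widehat\Sigma_\phi+\lambda\succeq\frac12(\Sigma_\phi+\lambda)$ with probability at least $1-Ne^{-cn\lambda}$, which tends to one. On this event,
\[
\|(\hat a-a_\lambda)^\top\phi\|_{L^2}^2\le2\,\varepsilon^\top(\widehat\Sigma_\phi+\lambda)^{-1}\varepsilon=O_\P\big(1/(n\lambda)\big)\to0 .
\]

\emph{Lower bound.} Suppose the columns of $W_1-W_0$ lie in the span of $E_K=[u_1,\dots,u_K]$. We may take $K\ge k+1$. Comparison with $a=0$ in \eqref{eq:ridge} gives $\|\hat a\|^2=O_\P(1/\lambda)$.

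The matrices $W_1$ and $W_0$ have the same projection onto the orthogonal complement of $E_K$. So by the Poincar\'e inequality, the variance of $\hat a^\top\phi$ given $E_K^\top x$ is at most $C\|W_0\|^2\|\hat a\|^2/N\to0$. Therefore
\[
\cR(\lambda)\ge\E_x\Var(f^*\mid E_K^\top x)-o_\P(1).
\]
By Theorems~\ref{thm:measure} and~\ref{thm:bbp}, $U^\top E_KE_K^\top U\to Q$. So the right side converges to $\cR_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
In this proof we do not condition on the sample, and constants depend only on the law of $(z,t)$. Put $\epsilon=1/\psi_1+1/\psi_2$. Let $\hat m=m/\|m\|$, with $\hat m=0$ if $m=0$. Then \eqref{eq:u} gives
\begin{equation}\label{eq:mhat}
\lim\|PU\hat m\|^2=\hat m^\top(I-Q_0)\hat m\le C/\psi_1 .
\end{equation}
If $r=1$ and $m\ne0$, this is the required bound. Otherwise let $J$ be an orthonormal basis of $m^\perp$, and put $U'=UJ$. By \eqref{eq:u}, $PU'-U'\to0$. By hypothesis, $T_0=J^\top\E[\tau zz^\top]J\succeq(\E\tau+\Delta)I$ for some $\Delta>0$.

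We show that $U'$ nearly spans an invariant subspace of $\hS$. The matrix $\Sigma_\tau U'$ is an average of $n$ independent terms. Its mean is $U\E[\tau zz^\top]J$, and its total variance is at most $Cd/n$. The mean differs from $U'T_0$ by $U\hat m$ times a bounded row vector. Given the sample, $\hS U'$ is an average of $N$ independent terms with mean $\Sigma U'$. Its total variance is at most
\[
\frac1N\,\E\big[\|g_1\|^2\,\|U'^\top g_1\|^2\big]=\frac{\Tr\Sigma}{N}\,\Tr(U'^\top\Sigma U')+o(1)\le\frac{C}{\psi_2}+o_\P(1),
\]
where we used the concentration of $\|g_1\|^2/N$. Combine these estimates with \eqref{eq:Sigma}, \eqref{eq:mhat} and Markov's inequality. With probability at least $1/2$ for large $d$,
\[
\|\hS U'-U'T_0\|^2\le C\epsilon .
\]

Evaluating $\zeta$ at $\theta=\psi_1\sqrt\epsilon$ shows that $\zeta_+\le\E\tau+\Delta/2$ once $\epsilon$ is small. Let $\Pi$ be the projector onto the top $k$ eigenvectors of $\hS$, and put $E=(I-\Pi)U'$. Then $\|ET_0\|\ge(\E\tau+\Delta)\|E\|$, while $\|\hS E\|\le(\zeta_++o_\P(1))\|E\|$. Since $ET_0-\hS E=(I-\Pi)(U'T_0-\hS U')$, we get $\|E\|^2\le C\epsilon$ with probability bounded away from zero.

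The matrix $E^\top E$ converges to the deterministic limit $J^\top(I-\Qo)J$. So this limit has norm at most $C\epsilon$. Together with \eqref{eq:mhat}, this gives $\Tr(I-Q)\le C\epsilon$. As $I-Q\succeq0$, the bound on $\|I-Q\|$ follows.

Finally, $\cR_\infty$ is continuous in $Q$ and vanishes at $Q=I$. The Poincar\'e inequality gives $\cR_\infty\le\|I-Q\|\,\E\|\nabla\sigma^*\|^2$, and Theorem~\ref{thm:risk} completes the proof.
\end{proof}

\end{document}
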